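# The Price of Tracking Significant Shifts When Rewards React

Claude

*Autonomous unpublished manuscript*

## Abstract

Suk and Kpotufe (2023) showed that Lipschitz contextual bandits with an unknown number $S$ of *experienced significant shifts* admit the minimax dynamic regret $S^{\frac1{2+d}}T^{\frac{1+d}{2+d}}$, provided the mean rewards are fixed before play. We prove that no algorithm extends this guarantee to rewards that react to past play, even with i.i.d. uniform contexts. For two arms we determine the price up to logarithmic factors.

Reactivity leaves the minimax rate for known $S$ unchanged. But a policy that must also be optimal in *stationary* environments has best possible regret $S^{\frac{3+d}{(2+d)^2}}T^{\frac{1+d}{2+d}}$ for $S\le T^{\frac d{1+d}}$, even if it is told $S$. Its regret then grows faster, and is linear at $S=T^{\frac{1+d}{2+d}}$. If it must be optimal whenever no significant shift occurs, the best rate is $S^{\frac1{1+d}}T^{\frac{1+d}{2+d}}$. We give the full trade-off in both cases.

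These losses come from the tolerance of significant shifts. An unknown number of *global* shifts can still be tracked at the minimax rate, up to the same threshold $T^{\frac d{1+d}}$ and no further.

## 1 Introduction

In a non-stationary contextual bandit, a learner sees a context, plays an arm, and is compared with the arm that is currently best at that context. Many changes in the rewards are harmless, so one would like guarantees that ignore them. For Lipschitz rewards on $[0,1]^d$, Suk and Kpotufe (2023) count a change only when every arm has accumulated large regret near an observed context. Their algorithm CMETA attains the minimax rate in the number of these experienced significant shifts, without knowing that number. Ignoring harmless changes therefore costs nothing in their model.

That model has an oblivious adversary. In applications, rewards often respond to what was played: a promotion wears off in a group of customers who have seen it too often. Such a response can change the size of a gap and leave the best arm alone, which is the kind of change that significant shifts were designed to ignore. It is natural to ask whether the guarantee extends to such *reactive* rewards. When the number of shifts is known, it does.

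We show that adaptivity does not extend. We construct a reactive environment with few significant shifts whose observations have *exactly* the law of a stationary environment, under every policy. No policy is near-optimal in both (Theorem 1). The resulting exponent, $\frac{3+d}{(2+d)^2}$, reflects how much regret an arm may accumulate before it counts as significant. A new algorithm attains it (Theorem 4). Asking for optimality whenever there is no significant shift raises the exponent to $\frac1{1+d}$, which is also tight (Theorem 2 and Proposition 3).

One might suspect that reactivity defeats every form of adaptivity. It does not. The same algorithm adapts optimally to as many as $T^{\frac d{1+d}}$ global shifts (Theorem 5). So global and significant shifts, which have the same adaptive rate against oblivious rewards, are polynomially separated against reactive ones.

### 1.1 Other Related Work

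**Nonparametric and Non-Stationary Bandits.** The stationary theory is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013), whose successive refinement of bins we use. Significant shifts originate in Suk and Kpotufe (2022), and Nguyen et al. (2025) extend them to a continuum of arms. Randomly scheduled re-exploration comes from Auer et al. (2019) and Chen et al. (2019); our audits are a spatially local version of it. Testing for stationarity and falling back on an adversarial algorithm follows Bubeck and Slivkins (2012).

**Adaptive Adversaries.** The closest lower bounds are those of Marinov and Zimmert (2021) and Qian and Wei (2026). Without contexts, they show that the product of static regret and $S$-switch regret is $\Omega(ST)$ against an adaptive adversary. Zhang (2026) shows that this obstruction disappears for oblivious adversaries. From Marinov and Zimmert we take the idea of withdrawing an opportunity just before the learner identifies it. These lower bounds constrain static regret in the switching environment itself, whereas Theorem 1 constrains the policy in one stationary environment. In that respect it resembles the trade-off of Auer and Chiang (2016) between stochastic and adaptive static regret. For $d\ge1$ and $S\le T^{\frac d{1+d}}$, a product bound of order $ST$ is compatible with full minimax adaptivity, so it cannot yield our results.

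**Environments That Look Stationary.** Liu et al. (2023) observe that means redrawn in every round can generate stationary data and linear dynamic regret. The preprint *The Price of Recovery in Linear Bandits under Predictable Drift* (arXiv:2612.50364) centers feedback so that its posterior average follows a stationary law, and bounds the movement of the posterior by the stationary regret. Our construction uses the same device. What we add is a way to run it over many cells while keeping significant shifts rare, and a proof that the resulting rate is optimal.

## 2 Problem Formulation

### 2.1 Contextual Bandits with Reactive Rewards

There are two arms, $+1$ and $-1$, and $T\ge3$ rounds. The contexts $X_t\in[0,1]^d$, $d\ge1$, are i.i.d. with law $\mu$. In round $t$ the learner sees $X_t$, plays $\pi_t$, and observes a reward $Y_t\in[0,1]$ with mean $f_t^{\pi_t}(X_t)$. The *transcript* is the sequence of triples $(X_t,\pi_t,Y_t)$.

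**Definition 1 (Environments).** A *reactive* environment chooses $f_t=(f_t^{+},f_t^{-})$ and the reward laws of round $t$ from a private random seed and the transcript of rounds $1,\dots,t-1$. It sees neither $X_t$ nor the learner's coins. It is *oblivious* if it ignores the transcript, and *stationary* if it makes the same non-random choice in every round.

**Notation.** Let $\Delta_t=f_t^+-f_t^-$. The gap of arm $a$ is $\delta_t(a)=\max\{0,-a\Delta_t(X_t)\}$, so that $\delta_t(-a)-\delta_t(a)=a\Delta_t(X_t)$. The dynamic regret is $\mathrm{Reg}=\sum_{t\le T}\delta_t(\pi_t)$. Let $\mathcal F_t$ be generated by the seed and by the transcript and learner's coins through round $t$. Then $f_t$ is $\mathcal F_{t-1}$-measurable.

### 2.2 Nonparametric Setting

A *bin at level $k$* is a dyadic cube $B$ of side $r(B)=r_k=2^{-k}$. We keep the two assumptions of Suk and Kpotufe.

**Assumption 1.** Each $f_t^a$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

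**Assumption 2.** Every bin satisfies $c_d\,r(B)^d\le\mu(B)\le C_d\,r(B)^d$.

Our lower bounds use the uniform law. Constants $c,C>0$ depend only on $d,c_d,C_d$ and may change from line to line.

### 2.3 Counting Shifts

The number of *global shifts* is $L=\#\{t\ge2:f_t\ne f_{t-1}\}$. For an interval $I$ of rounds, let $n_B(I)=\#\{t\in I:X_t\in B\}$. Arm $a$ has *significant regret* in $B$ on $I$ if $n_B(I)\ge1$ and
$$\sum_{t\in I}\delta_t(a)\mathbf 1\{X_t\in B\}\ \ge\ \sqrt{2n_B(I)}+r(B)\,n_B(I).\tag{$\star$}$$

**Definition 2 (Suk and Kpotufe, 2023).** Set $\tau_0=1$. Let $\tau_{i+1}$ be the first round $t>\tau_i$ at which each arm satisfies $(\star)$ for some bin containing $X_t$ and some interval in $[\tau_i,t]$. These rounds are the *experienced significant shifts*, and $\tilde L$ is their number. With $\tau_{\tilde L+1}=T+1$, the intervals $[\tau_i,\tau_{i+1})$ are the *phases*.

Let $\mathrm{Sig}(S)$ be the class of reactive environments in which $\tilde L\le S$ almost surely under every policy. Define $\mathrm{Glob}(S)$ in the same way with $L$.

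## 3 Results Overview

Write $R_*=T^{\frac{1+d}{2+d}}$ for the stationary minimax rate.

| Rewards | Shifts | Further demand on the policy | Optimal regret | For $d=1$ |
|---|---|---|---|---|
| Oblivious | Significant | $S$ unknown | $S^{\frac1{2+d}}R_*$ (Suk and Kpotufe) | $S^{1/3}T^{2/3}$ |
| Reactive | Significant | None | $S^{\frac1{2+d}}R_*$ (Prop. 3) | $S^{1/3}T^{2/3}$ |
| Reactive | Global | $S$ unknown | $S^{\frac1{2+d}}R_*$ (Thm. 5) | $S^{1/3}T^{2/3}$ |
| Reactive | Significant | Regret $R_*$ if stationary | $S^{\frac{3+d}{(2+d)^2}}R_*$ (Thms. 1, 4) | $S^{4/9}T^{2/3}$ |
| Reactive | Significant | Regret $R_*$ on $\mathrm{Sig}(0)$ | $S^{\frac1{1+d}}R_*$ (Thm. 2, Prop. 3) | $S^{1/2}T^{2/3}$ |

*Table 1: Rates up to logarithmic factors, with $1\le S\le T^{\frac d{1+d}}$ shifts.*

More generally, we allow regret $R$ in the benign environments. Call a pair $(S,R)$, with $S$ an integer, *admissible* if
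$$1\le S\le R\qquad\text{and}\qquad R_*\le R\le S^{\frac1{2+d}}R_*.$$
This is the range of interest. Below it the demand is infeasible in order, and above it a minimax policy for $S$ shifts already meets the demand. At $S=R$ our lower bounds are linear in $T$. Put
$$\eta=\frac RT,\qquad \varepsilon=\Big(\frac ST\Big)^{\frac1{2+d}},\qquad\lambda=\frac SR,\qquad\gamma=\max\{\varepsilon,\lambda\},\qquad g=(\lambda\gamma)^{\frac1{2+d}}.$$
The minimax rate for $S$ shifts is $T\varepsilon$. For admissible pairs, $\lambda=\varepsilon^{2+d}/\eta\ge\varepsilon^{1+d}$, and hence
$$\lambda\ge\gamma^{1+d},\qquad\eta\le\varepsilon\le\gamma\le g\le1.\tag{1}$$

### 3.1 Main Results: Lower Bounds Under Significant Shifts

**Theorem 1 (Price of Stationary Optimality).** For every admissible $(S,R)$ there are a stationary environment $\mathcal E_0$ and an environment $\mathcal E_1\in\mathrm{Sig}(S)$ with the following properties. Every policy has the same transcript law in both, and
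$$\mathbb E_{\mathcal E_0}[\mathrm{Reg}]\le R\quad\Longrightarrow\quad\mathbb E_{\mathcal E_1}[\mathrm{Reg}]\ \ge\ cTg\ =\ cT\max\Big\{\Big(\frac SR\Big)^{\frac1{2+d}}\Big(\frac ST\Big)^{\frac1{(2+d)^2}},\ \Big(\frac SR\Big)^{\frac2{2+d}}\Big\}.$$

At $R=R_*$ this is $cS^{\frac{3+d}{(2+d)^2}}R_*$ for $S\le T^{\frac d{1+d}}$, after which the second term takes over. At $S\approx R_*$ the regret is linear, although the minimax rate there is $T^{1-1/(2+d)^2}$. Up to logarithms, the theorem applies to CMETA and to every other policy that is near-optimal for the stationary problem.

A policy that tracks significant shifts must do well on all of $\mathrm{Sig}(0)$. This costs more.

**Theorem 2 (Price of Tolerance).** For every admissible $(S,R)$ there are $\mathcal E_0\in\mathrm{Sig}(0)$ and $\mathcal E_1\in\mathrm{Sig}(S)$ such that, for every policy,
$$\mathbb E_{\mathcal E_0}[\mathrm{Reg}]\le R\quad\Longrightarrow\quad\mathbb E_{\mathcal E_1}[\mathrm{Reg}]\ge cT(S/R)^{\frac1{1+d}}.$$
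In $\mathcal E_0$ one arm is optimal at all contexts and times. In $\mathcal E_1$ there is an optimal map from contexts to arms that changes at most $S$ times.

**Remark 1.** The environments do not depend on the policy, so both theorems hold for policies that know $S$, $R$ and the construction. Adding copies of arm $-1$ extends both to any number of arms.

### 3.2 Matching Upper Bounds

A standard algorithm shows that Theorem 2 is tight. It is Exp4 (Auer et al., 2002) with implicit exploration (Neu, 2015), run with a prior over bin sizes and switch times.

**Proposition 3.** For each $\eta\in(0,1]$ there is a policy $\mathrm{IX}(\eta)$ such that, for all $S\ge0$ and all environments in $\mathrm{Sig}(S)$,
$$\mathbb E[\mathrm{Reg}]\le C\log T\cdot\Big(\eta T+T\Big(\frac{S+1}{\eta T}\Big)^{\frac1{1+d}}\Big).$$
If the policy is started after a stopping time, the same bound holds for its regret on the remaining rounds.

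With $\eta=R/T$ this matches Theorem 2 for all $S$ at once. With $\eta=\varepsilon$ it gives the minimax rate $CT\varepsilon\log T$ for known $S$. Matching Theorem 1 requires the procedure $\mathrm{Audit}(\eta)$ of Section 4.

**Theorem 4.** Let $(S,R)$ be admissible. Run $\mathrm{Audit}(R/T)$ until its first alarm, and $\mathrm{IX}(\varepsilon)$ afterwards. The expected regret is at most $CR\log^2T$ in every stationary environment, and at most $CTg\log^2T$ on $\mathrm{Sig}(S)$.

This policy uses $S$. By Theorem 2, no single policy attains these bounds for all $S$.

### 3.3 Global Shifts Remain Trackable

**Theorem 5.** Let $R_*\le R\le T$, and restart $\mathrm{Audit}(R/T)$ after every alarm. For all $S\ge0$ and all environments in $\mathrm{Glob}(S)$,
$$\mathbb E[\mathrm{Reg}]\le C\log^2T\cdot\Big(R+(S+1)^{\frac1{2+d}}R_*+\frac{(S+1)T}R\Big).$$
Conversely, let $(S,R)$ be admissible. A policy with expected regret at most $R$ in every stationary environment has expected regret at least $c\big(S^{\frac1{2+d}}R_*+ST/R\big)$ in some environment of $\mathrm{Glob}(S)$.

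At $R=R_*$, adaptation to global shifts is therefore free exactly up to $S=T^{\frac d{1+d}}$, ignoring logarithms. The new part is the upper bound. The converse combines the known minimax bound with a short variant of the non-contextual arguments cited in Section 1.1.

## 4 Algorithm

The procedure $\mathrm{Audit}(\eta)$ uses levels $0\le k\le\lceil\log_2T\rceil$ and requires the constant $c_d$. For a large constant $C_0$, set
$$\Lambda=C_0\log T,\qquad h_k=\Big\lceil\frac{16\Lambda}{c_d\,r_k^{2+d}}\Big\rceil,\qquad\bar p_k=\min\Big\{\frac12,\frac\eta{r_k}\Big\},\qquad\beta(n,p)=\sqrt{\frac{\Lambda n}p}+\frac\Lambda p.$$

**Estimating Gaps.** Let $\hat\Delta_t=\pi_tY_t/P_t(\pi_t)$, where $P_t$ is the distribution from which $\pi_t$ is drawn. This is an unbiased estimate of $\Delta_t(X_t)$. Empty averages are zero.

**Recording and Labelling Bins.** A run consists of stages $0,1,2,\dots$, and stage $k$ lasts $h_k$ rounds. When stage $k$ ends, each level-$k$ bin $B$ that is not contained in a labelled bin is *recorded*: we store the average $m(B)$ of $\hat\Delta_t$ over the visits to $B$ in that stage. If $|m(B)|\ge7r_k$, then $B$ is also *labelled* with the arm $\operatorname{sign}m(B)$. Labelled bins are disjoint, and every strict ancestor of a recorded bin is recorded and unlabelled.

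**Algorithm 1: round $t$ of $\mathrm{Audit}(\eta)$.**

1. For each level $k$, with probability $\eta r_k$, draw a level-$k$ bin uniformly at random. If it is recorded, open an *audit* of it covering rounds $t,\dots,t+h_k-1$. Audits may overlap.
2. Observe $X_t$ and give the round a *type* $(k_t,a_t,p_t)$.
   - If $X_t$ is in no labelled bin, the type is $(k,0,\frac12)$, where $k$ is the current stage. Play uniformly.
   - If $X_t$ is in a level-$k$ bin with label $a$, the type is $(k,a,p)$. Here $p=\frac12$ if $X_t$ lies in any bin under audit, and $p=\bar p_k$ otherwise. Play $-a$ with probability $p$, and $a$ otherwise.
3. Raise an *alarm* and end the run in either of these cases.
   - **(T1)** For some bin $B$, type $(k,a,p)$ and interval of the run so far, the set $J$ of visits to $B$ of that type in that interval satisfies
   $$\Big|\sum_{s\in J}\hat\Delta_s\Big|>20r_k|J|+\beta(|J|,p)\qquad\text{or}\qquad a\sum_{s\in J}\hat\Delta_s<-\beta(|J|,p).$$
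   - **(T2)** An audit of a bin $B$ ends in this round, and the average of $\hat\Delta_s$ over the visits to $B$ during the audit differs from $m(B)$ by more than $4r(B)$.

## 5 Key Technical Highlights of Analysis

This section gives intuition. Complete proofs are in the appendices.

**• Hidden Signs Behind a Fixed Gap.** Divide the space into cells of side $\rho$. Each cell has a hidden sign, which makes arm $+1$ better or worse there by about $\rho$. After posterior centering, arm $+1$ appears to be worse by a fixed amount $u\lesssim\rho$. A policy with stationary regret $R$ can afford about $R/u$ pulls of it. Learning most signs takes $\rho^{-(2+d)}$ pulls, and then the environment redraws them at the cost of one shift. So $S$ shifts suffice when $\rho^{2+d}\approx\lambda u$, and the regret is of order $T\rho$.

**• Significance Limits the Apparent Gap.** The environment wants $u$ large. But a learner can concentrate on one cell, and if its sign is positive, the environment must eventually make arm $+1$ truly worse there. This is affordable in two cases. If $u\lesssim\varepsilon$, the reversal stays below the threshold $(\star)$ for about $T/S$ rounds. If $u\lesssim\lambda$, the environment can postpone it until the learner has paid about $1/u$, which happens at most about $S$ times. Thus $u\approx\gamma$ and $\rho\approx g$. In Theorem 2 the apparent gap may itself drop to zero, so $u\approx\rho$ is possible and $\rho^{1+d}\approx\lambda$.

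**• Passing an Audit Costs a Shift.** The upper bound shows that there is no third case. Suppose a label with gap $r>\gamma$ has already incurred significant regret. An audit then either raises an alarm or confirms the label. Confirmation gives the *other* arm significant regret, which ends the phase. So such labels are used for only about $T\gamma/r$ rounds. Exploration at rate $\eta/r$ then has total variance about $T\gamma/\eta$, the same as for labels with gap $\gamma$.

**• Global Shifts Cannot Hide from Local Audits.** An audit of a single bin costs only about $1/r$, so audits can be opened at rate $\eta r$. Evading an audit of an outdated bin requires a global shift. Each shift therefore buys only about $1/\eta$ regret beyond the minimax rate.

## 6 Conclusion

The adaptive guarantee for experienced significant shifts depends on obliviousness. For two arms, we have determined what replaces it when rewards react, up to logarithmic factors. We have not determined the dependence on the number of arms or the analogous trade-off for total variation. We also do not know whether one policy can meet Theorem 5 while keeping regret near $R_*$ on all of $\mathrm{Sig}(0)$.

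## Appendix A. Useful Lemmas

### A.1 Safe Arms

**Lemma 6.** For every phase and bin $B$, some arm satisfies $(\star)$ in $B$ on no subinterval of the phase. We call it *safe*.

*Proof.* We may assume that $B$ is visited in $[\tau_i,\tau_{i+1})$. Let $t$ be the last visit. If $t=\tau_i$, there is one visit, and $(\star)$ fails because $1<\sqrt2$. Otherwise $\tau_i<t<\tau_{i+1}$, so some arm fails $(\star)$ in $B$ on all subintervals of $[\tau_i,t]$. Later rounds of the phase add no visits. ∎

### A.2 Concentration

Let $\mathcal G$ be the event that the following hold for all bins $B$ at the levels used by the algorithm.

- **(G1)** Let $J$ be the set of visits to $B$ in an interval that have a given type $(k,a,p)$. Then $|\sum_{t\in J}(\hat\Delta_t-\Delta_t(X_t))|\le\beta(|J|,p)$. The same holds, with $p=\frac12$, for the set of all visits to $B$ in an interval that have $p_t=\frac12$.
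- **(G2)** If $B$ has level $k$, every $h_k$ consecutive rounds contain at least $8\Lambda r_k^{-2}$ visits to $B$. Every $\lceil\Lambda r_k^{-d}/c_d\rceil$ consecutive rounds contain at least one.

**Lemma 7.** For $C_0$ large enough, $\mathbb P(\mathcal G^c)\le1/T$. On $\mathcal G$, the average of $\hat\Delta_t$ that defines $m(B)$, and the average in any completed audit of $B$, are each within $r(B)$ of the corresponding average of $\Delta_t(X_t)$.

*Proof.* We use Freedman's inequality: a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$.

Condition each round on $\mathcal F_{t-1}$, the draws of step 1, and $X_t$. This determines whether $t\in J$. If $t\in J$, then $\hat\Delta_t-\Delta_t(X_t)$ is centered, and both its absolute value and its variance are at most $2/p$. Fix the start of the interval and stop at the $n$-th round of $J$. The sum exceeds $\beta(n,p)$ with probability at most $2e^{-3\Lambda/16}$. Each statement in (G2) fails with probability at most $e^{-\Lambda}$, by binomial tail bounds. A union bound over polynomially many cases gives the first claim.

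The averages in the second claim use $n\ge8\Lambda r(B)^{-2}$ visits, all with $p_t=\frac12$. For such $n$ we have $\beta(n,\frac12)\le r(B)n$. ∎

We will use the elementary bounds
$$p\,\beta(n,p)\le\sqrt{\Lambda n}+\Lambda,\qquad\min\{n,2\beta(n,p)\}\le4\sqrt{\Lambda n/p},\tag{2}$$
$$r_k\min\{\ell,h_k\}\le r_kh_k^{\frac1{2+d}}\ell^{\frac{1+d}{2+d}}\le C\Lambda\,\ell^{\frac{1+d}{2+d}}.\tag{3}$$
On $\mathcal G$, any set $J$ as in (T1) whose interval ends before the alarm satisfies
$$\Big|\sum_{t\in J}\Delta_t(X_t)\Big|\le20r_k|J|+2\beta(|J|,p),\qquad a\sum_{t\in J}\Delta_t(X_t)\ge-2\beta(|J|,p).\tag{4}$$

### A.3 Properties of Audits

**Lemma 8 (No False Alarms).** On $\mathcal G$, as long as $f_t$ has not changed since the start of a run, that run raises no alarm, and its rounds satisfy $|\Delta_t(X_t)|\le20r_{k_t}$ and $a_t\Delta_t(X_t)\ge0$.

*Proof.* The common gap function $\Delta$ varies by at most $2r(B)$ on $B$. By Lemma 7, (T2) cannot fire, and $|m(B)-\Delta(x)|\le3r(B)$ for every recorded $B$ and $x\in B$. If $k_t\ge1$, the bin at level $k_t-1$ containing $X_t$ is recorded and unlabelled. Hence $|\Delta(X_t)|\le10r_{k_t-1}=20r_{k_t}$, and this bound is trivial for $k_t=0$. If $a_t\ne0$, then $a_t\Delta(X_t)\ge4r_{k_t}$. By (G1), (T1) cannot fire. ∎

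**Lemma 9 (Exploration Budget).** Let $Q=\sum_tp_tr_{k_t}$, summed over the rounds played by $\mathrm{Audit}(\eta)$. If there are at most $n$ runs on $\mathcal G$, then $\mathbb E[Q\mathbf 1_{\mathcal G}]\le C\Lambda^2(\eta T+n^{\frac1{2+d}}R_*)$.

*Proof.* In a run of length $\ell$, rounds with $a_t=0$ contribute at most $\sum_kr_k\min\{\ell,h_k\}$. By (3) and concavity, their total is at most $C\Lambda^2n^{\frac1{2+d}}R_*$. Labelled rounds outside audits contribute at most $\eta$ each.

A labelled round inside an audited level-$j$ bin has $k_t\ge j$, because that bin is recorded. It therefore contributes at most $r_j$. The draws of step 1 can be made in advance, independently of the contexts. So the expected number of such rounds is at most $T\cdot\eta r_j\cdot h_j\cdot r_j^d\le C\Lambda\eta T/r_j$. Sum over $j$. ∎

**Lemma 10 (Waiting for an Audit).** Fix a level $k$. Split the rounds into consecutive blocks so that the block containing $t$ is determined by $\mathcal F_{t-1}$. Let $W_t$ be an $\mathcal F_{t-1}$-measurable set of level-$k$ bins. Call $t$ a *hit* if step 1 draws a bin of $W_t$, and *early* if no previous round of its block is a hit. Then
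$$\mathbb E\,\#\{t\text{ early}:X_t\in\textstyle\bigcup W_t\}\le\dfrac{C_d}{\eta r_k}\,\mathbb E[\text{number of blocks}].$$

*Proof.* Being early is determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, a hit has probability $\eta r_k^{1+d}|W_t|$, and $X_t\in\bigcup W_t$ has probability at most $C_dr_k^d|W_t|$. Each block has at most one early hit. ∎

## Appendix B. Proof of Proposition 3

An expert $e=(e_t)_{t\le T}$ is a sequence of maps from contexts to arms. For $0\le k\le\lceil\log_2T\rceil$ and $0\le s<T$, consider the experts that are constant on level-$k$ bins and change at most $s$ times. There are at most $T^s2^{(s+1)r_k^{-d}}$ of them. Let the prior $w$ choose $(k,s)$ uniformly, and then such an expert uniformly. An expert of class $(k,s)$ then has $\log(1/w_e)\le C(s+1)r_k^{-d}\log T$.

Let $\ell_t(a)=1-f_t^a(X_t)$ and $\hat\ell_t(a)=(1-Y_t)\mathbf 1\{\pi_t=a\}/(P_t(a)+\eta)$. We write $\ell_t(e)$, $\hat\ell_t(e)$ and $\delta_t(e)$ for the values at $e_t(X_t)$. The policy $\mathrm{IX}(\eta)$ follows expert $e$ with probability proportional to $w_e\exp(-\eta\sum_{s<t}\hat\ell_s(e))$. The exponential weights inequality for nonnegative losses gives, for every $e$,
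$$\sum_{t,a}P_t(a)\hat\ell_t(a)\le\sum_t\hat\ell_t(e)+\frac{\log(1/w_e)}\eta+\frac\eta2\sum_{t,a}P_t(a)\hat\ell_t(a)^2.$$

Condition on $\mathcal F_{t-1}$ and $X_t$. The mean of $\sum_aP_t(a)\hat\ell_t(a)$ is at least $\sum_aP_t(a)\ell_t(a)-2\eta$. The mean of $\sum_aP_t(a)\hat\ell_t(a)^2$ is at most $2$. Since $e^z\le1+z+z^2$ on $[0,1]$, the mean of $e^{\eta\hat\ell_t(a)}$ is at most
$$1+\eta\ell_t(a)\Big(\frac{P_t(a)}{P_t(a)+\eta}+\frac{\eta P_t(a)}{(P_t(a)+\eta)^2}\Big)\le e^{\eta\ell_t(a)}.$$
Thus $\Phi=\sum_ew_e\exp(\eta\sum_t(\hat\ell_t(e)-\ell_t(e)))$ has mean at most one, and $\mathbb E\log\Phi\le0$. For every $e$ we have $\eta\sum_t(\hat\ell_t(e)-\ell_t(e))\le\log\Phi+\log(1/w_e)$. Combining these bounds,
$$\mathbb E[\mathrm{Reg}]\le3\eta T+\mathbb E\min_e\Big\{\sum_t\delta_t(e)+\frac{2\log(1/w_e)}\eta\Big\}.$$

We may assume $S+1\le\eta T$, since the claim is otherwise trivial. Let $r$ be the largest dyadic side at most $((S+1)/(\eta T))^{\frac1{1+d}}$. Let $e$ play a safe arm in each phase and each bin of side $r$. By Lemma 6 and Cauchy–Schwarz,
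$$\sum_t\delta_t(e)\le\sqrt{2(S+1)r^{-d}T}+rT\le\frac{(S+1)r^{-d}}\eta+\eta T+rT.$$
Since $(S+1)r^{-d}/\eta\le CrT$, the bound follows. For a start after a stopping time, restrict all sums to the later rounds. This can only decrease $\sum_t\delta_t(e)$. ∎

## Appendix C. Proof of Theorem 4

Let $\sigma$ be the round of the alarm, or $T+1$ if there is none. Up to round $\sigma$ we may replace $\delta_t(\pi_t)$, in expectation, by its conditional mean
$$\bar\delta_t=\begin{cases}(1-p_t)\delta_t(a_t)+p_t\delta_t(-a_t),&a_t\ne0,\\ \frac12\big(\delta_t(+1)+\delta_t(-1)\big),&a_t=0.\end{cases}$$
The event $\mathcal G^c$ contributes $O(1)$ to the expected regret.

In a stationary environment, Lemma 8 shows that on $\mathcal G$ there is no alarm and $\bar\delta_t\le20p_tr_{k_t}$. Lemma 9 then gives the first claim.

Now take an environment in $\mathrm{Sig}(S)$. By Proposition 3, the rounds after $\sigma$ cost at most $CT\varepsilon\log T$. The rounds $\sigma,\tau_0,\dots,\tau_{\tilde L}$ cost at most $S+2\le3Tg$. Call all other rounds *regular*.

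### C.1 Decomposing the Regret

Let $\rho$ be the largest dyadic side at most $g$, and call bins of side $\rho$ *cells*. By (1), the number of (phase, cell) pairs is at most
$$M:=(S+1)\rho^{-d}\le CT\varepsilon^2.$$
For $t\in(\tau_i,\tau_{i+1}]$, say that arm $a$ is *spoiled* in cell $B$ at time $t$ if it satisfies $(\star)$ in $B$ on a subinterval of $[\tau_i,t-1]$. A regular round $t$ is *exposed* if $a_t\ne0$ and $a_t$ is spoiled at time $t$ in the cell containing $X_t$. Let $N_k$ count the exposed rounds with $k_t=k$.

Work on $\mathcal G$. Fix a phase, a cell $B$ and a type $(k,a,p)$. Let $n$ be the number of visits to $B$ in the phase, put $A=\sqrt{2n}+\rho n+1$, and let $b$ be a safe arm. Split the regular visits of this type into the unexposed ones, $J'$, and the exposed ones, $J''$. An arm stays spoiled until the phase ends, so $J'$ precedes $J''$, and (4) applies to each.

*Unexposed rounds.* If $a=0$, put $a'=b$. If $a\ne0$, put $a'=a$; this arm is not yet spoiled at the last round of $J'$. In both cases $\sum_{J'}\delta_t(a')\le A$ and $\bar\delta_t=\delta_t(a')+p\,a'\Delta_t(X_t)$. By (2) and (4),
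$$\sum_{J'}\bar\delta_t\le A+20p\,r_k|J'|+2\sqrt{\Lambda|J'|}+2\Lambda.$$

*Exposed rounds.* If $J''$ is nonempty, then $b=-a$ and $\bar\delta_t=\delta_t(b)-(1-p)\,a\Delta_t(X_t)$. By (2), (4) and $p\ge\bar p_k$,
$$\sum_{J''}\bar\delta_t\le A+\min\{|J''|,2\beta(|J''|,p)\}\le A+4\sqrt{\Lambda|J''|/\bar p_k}.$$

There are at most five types per level, and at most $C\Lambda$ levels. Summing with Cauchy–Schwarz, and using $\sqrt{MT}+M+\rho T\le CTg$, gives
$$\sum_{t\text{ regular}}\bar\delta_t\le20Q+C\Lambda^2Tg+C\sum_k\sqrt{\Lambda MN_k/\bar p_k}.\tag{5}$$

### C.2 Bounding the Number of Exposed Rounds

**Lemma 11.** For every level $k$, $\ \mathbb E[N_k\mathbf 1_{\mathcal G}]/\bar p_k\le C\Lambda T\gamma/\eta$.

*Proof.* Write $r=r_k$. If $r\le\gamma$, use $N_k\le T$ and $1/\bar p_k\le2\gamma/\eta$. Now let $r>\gamma$. Then $1/\bar p_k\le2r/\eta$, so it suffices to show $\mathbb E[N_k\mathbf 1_{\mathcal G}]\le C\Lambda T\gamma/r$.

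Apply Lemma 10 with the blocks $\{1\}$ and $(\tau_i,\tau_{i+1}]$. For $1<t\le\sigma$, let $W_t$ consist of the labelled level-$k$ bins $D$ whose label is spoiled at time $t$ in some cell meeting $D$. Otherwise let $W_t$ be empty. Every round counted by $N_k$ has $X_t\in\bigcup W_t$. So the expected number of early rounds among them is at most $C_d(S+2)/(\eta r)\le CT\lambda/r$.

For the remaining rounds, work on $\mathcal G$. Let $v$ be the first hit in $(\tau_i,\tau_{i+1}]$. It opens an audit of a bin $D$ whose label $a$ is spoiled in a cell $B$ meeting $D$. Put $w=\lceil\Lambda\min\{r,\rho\}^{-d}/c_d\rceil$. We claim that the block has no regular round $t\ge v+h_k+w$.

Suppose it has one. Then the audit ended without an alarm, so its average of $a\hat\Delta_s$ is at least $7r-4r=3r$. By Lemma 7, its $n\ge8\Lambda r^{-2}$ visits satisfy
$$\sum\delta_s(-a)\ge\sum a\Delta_s(X_s)\ge2rn\ge\sqrt{2n}+rn.$$
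Thus $-a$ satisfies $(\star)$ in $D$, and $a$ satisfies $(\star)$ in $B$. The set $B\cap D$ is a bin of side $\min\{r,\rho\}$. By (G2) it is visited at some round $t'\in[v+h_k,\,v+h_k+w)$. Definition 2 gives $\tau_{i+1}\le t'<t$, a contradiction.

Hence the rounds counted by $N_k$ that are not early number at most
$$(S+1)(h_k+w)\le C\Lambda\big(Sr^{-(2+d)}+M\big)\le C\Lambda T\big((\varepsilon/r)^{2+d}+\varepsilon^2\big)\le C\Lambda T\gamma/r.\qquad∎$$

### C.3 Summing the Bounds

Since $S/\eta=T\lambda$, we have $MT\gamma/\eta\le CT^2\lambda\gamma g^{-d}=CT^2g^2$. By Lemma 11 and Jensen's inequality, each term of the last sum in (5) has expectation at most $C\Lambda Tg$ on $\mathcal G$. Lemma 9 gives $\mathbb E[Q\mathbf 1_{\mathcal G}]\le C\Lambda^2R\le C\Lambda^2Tg$. This proves Theorem 4. ∎

## Appendix D. Proof of Theorem 5

### D.1 Upper Bound

We may assume $S<T$. Put $S'=S+1$ and $\varepsilon'=(S'/T)^{\frac1{2+d}}$. By Lemma 8, on $\mathcal G$ every run that ends in an alarm contains a global shift. So there are at most $S$ alarm rounds, which we discard at cost $S\le T\varepsilon'$.

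Cut the horizon into *pieces* at restarts and global shifts. There are at most $2S'$ pieces on $\mathcal G$, and at most $2S'+1$ in expectation. With $\bar\delta_t$ as in Appendix C and the convention $\delta_t(0)=0$,
$$\bar\delta_t\le p_t|\Delta_t(X_t)|+\delta_t(a_t).$$

*First term.* Let $\rho$ be the largest dyadic side at most $\varepsilon'$. Let $J$ be the visits of one type to one bin of side $\rho$ in one piece. The function $\Delta_t$ is fixed within the piece, so
$$\sum_J|\Delta_t(X_t)|\le\Big|\sum_J\Delta_t(X_t)\Big|+2\rho|J|.$$
On $\mathcal G$ there are at most $C\Lambda S'\rho^{-d}\le C\Lambda T\varepsilon'^2$ such sets. By (2), (4) and Cauchy–Schwarz, $\sum_tp_t|\Delta_t(X_t)|\le20Q+C\Lambda^2T\varepsilon'$. Lemma 9 gives $\mathbb E[Q\mathbf 1_{\mathcal G}]\le C\Lambda^2(R+T\varepsilon')$.

*Second term.* Call a recorded bin $B$ *stale* at time $t$ if $\sup_{x\in B}|\Delta_t(x)-m(B)|>7r(B)$. If $\delta_t(a_t)>0$, the labelled bin containing $X_t$ is stale. Let $j$ be the level of the largest stale bin containing $X_t$. If $j\ge1$, its parent is recorded, unlabelled and not stale, so $\delta_t(a_t)\le14r_{j-1}=28r_j$. This bound is trivial for $j=0$. It therefore suffices to bound $r_j$ times the number of rounds in which $X_t$ lies in a stale level-$j$ bin.

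Apply Lemma 10 with the pieces as blocks and the stale level-$j$ bins as $W_t$. Early rounds contribute at most $CS'/\eta$ in expectation. Suppose an audit opened at a hit is completed within the same piece. On $\mathcal G$, its average is within $3r_j$ of every value of $\Delta_t$ on the audited bin. Since the bin is stale, (T2) fires and the piece ends. So a piece of length $\ell$ has at most $\min\{\ell,h_j\}$ rounds that are not early. By (3) and concavity, these contribute at most $C\Lambda T\varepsilon'$. Summing over $j$ completes the proof. ∎

### D.2 Lower Bound

Suk and Kpotufe (2023, Theorem 1 and its proof) show that every policy has regret at least $cS^{\frac1{2+d}}R_*$ in some oblivious environment with uniform contexts and at most $S$ global shifts. It remains to prove the bound $cST/R$, and we may assume $ST/R\ge32$.

Let arms $-1$ and $+1$ have Bernoulli rewards with means $\frac12$ and $\frac14$. In this stationary environment the policy pulls $+1$ at most $4R$ times in expectation. Put $w=\lfloor ST/(16R)\rfloor$. There are at least $T/(2w)$ disjoint windows of length $w$, so one of them has at most $S/2$ expected pulls. With probability at least $\frac12$, it has fewer than $S$.

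Now modify the environment from the start of this window. Give arm $+1$ the constant mean $\omega\sim\mathrm{Bernoulli}(\frac14)$, and redraw $\omega$ after each of the next $S-1$ pulls. There are at most $S$ global shifts, and the transcript law is unchanged through the $S$-th pull. In any round of the window preceded by fewer than $S$ such pulls, $\omega$ is independent of the transcript. Either arm then has expected regret at least $\frac18$. The total is at least $w/16$. ∎

## Appendix E. Proofs of Theorems 1 and 2

### E.1 The Construction

Contexts are uniform, rewards are Bernoulli, and $f_t^-\equiv\frac12$. Fix a dyadic side $\rho\le1$ and parameters
$$\theta=\rho/32,\qquad0<u\le\theta/4,\qquad0\le u'\le u,\qquad0\le\theta'\le\theta.$$
Call bins of side $\rho$ *cells*. Let $\varphi(x)$ be $2/\rho$ times the $\ell_\infty$ distance from $x$ to the boundary of its cell. Then $0\le\varphi\le1$, and $\varphi$ has mean $1/(d+1)$ on each cell.

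Time is divided into *seasons*. At the start of a season, each cell $B$ receives an independent uniform sign $\omega_B$ and the value $Z_B=0$. The cell is *fresh* until $|Z_B|$ first exceeds $\frac12$, and *spent* for the rest of the season. Set $(u_B,\theta_B)=(u,\theta)$ on fresh cells and $(u_B,\theta_B)=(u',\theta')$ on spent cells. For $x\in B$, the two environments are
$$\mathcal E_1:\ \ \Delta_t(x)=\varphi(x)\big(-u_B+\theta_B(\omega_B-Z_B)\big),\qquad\qquad\mathcal E_0:\ \ \Delta_t(x)=-u_B\varphi(x).$$
In both, when arm $+1$ is played at $X_t\in B$, put $q=\frac12-u_B\varphi(X_t)$ and update
$$Z_B\leftarrow Z_B+\theta_B\,\varphi(X_t)\,(1-Z_B^2)\,\frac{Y_t-q}{q(1-q)}.\tag{6}$$

A season ends after a round if at least half the cells are spent, or if an *extra rule* fires. The extra rule depends only on the transcript and is specified below. Once $S$ seasons have ended, we set $(u_B,\theta_B)=(u',0)$ in all cells for good.

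Everything except the signs is a function of the transcript. If $u'=u$, then $\mathcal E_0$ is stationary. On a fresh cell in $\mathcal E_1$,
$$\omega_B\Delta_t(x)\ge(\theta/2-u)\varphi(x)\ge\theta\varphi(x)/4.\tag{7}$$

**Lemma 12 (Exact Mimicry).** In both environments, $\Delta_t$ is $\frac12$-Lipschitz and $|\Delta_t|\le\frac3{32}$. Every policy has the same transcript law in $\mathcal E_0$ and $\mathcal E_1$. In $\mathcal E_1$, given the transcript so far, the current signs are independent with means $Z_B$.

*Proof.* We use induction on $t$. If all $|Z_B|\le1$, the coefficient of $\varphi$ is at most $3\theta$ in absolute value. The function $\varphi$ is $(2/\rho)$-Lipschitz and vanishes on cell boundaries, which gives the first claim.

A policy can be described by the conditional law of $\pi_t$ given the past transcript and $X_t$. This law does not depend on the environment, and neither $X_t$ nor $\pi_t$ carries information on the signs. The same is true of a reward from arm $-1$.

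Suppose $+1$ is played at $X_t\in B$, and put $y=\theta_B\varphi(X_t)$. Given $\omega_B$, the reward has mean $q+y(\omega_B-Z_B)$. This averages to $q$, as in $\mathcal E_0$. By Bayes' rule, the mean of $\omega_B$ becomes $Z_B+y(1-Z_B^2)/q$ if $Y_t=1$, and $Z_B-y(1-Z_B^2)/(1-q)$ if $Y_t=0$. This is (6), so $|Z_B|\le1$ is preserved. The likelihood involves only one sign, so independence is preserved too. ∎

Since $\frac12-\frac1{128}\le q\le\frac12$, each increment in (6) is at most $3\theta<\frac18$ in absolute value. Given the past transcript, $X_t$ and $\pi_t$, it is centered and has variance at most $5\theta_B^2\varphi(X_t)$.

For each season and cell, let $U$ be the sum of the increments made while the cell is fresh, and $U'$ the sum of those made while it is spent. Suppose that
$$\mathbb E_{\mathcal E_0}[\mathrm{Reg}]=\mathbb E\sum_tu_{B(X_t)}\varphi(X_t)\mathbf 1\{\pi_t=+1\}\le R,$$
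where $B(X_t)$ is the cell containing $X_t$. Martingale increments are orthogonal, so summing over seasons and cells gives
$$\mathbb E\sum U^2\le\frac{5\theta^2R}u,\qquad\text{and, if }u'=u,\qquad\mathbb E\sum U'^2\le\frac{5\theta'^2R}u.\tag{8}$$

**Lemma 13 (Regret).** Suppose that $\mathbb E_{\mathcal E_0}[\mathrm{Reg}]\le R$, that $\rho^{2+d}\le\lambda u$, and that the extra rule ends at most $S/4$ seasons in expectation. Then $\mathbb E_{\mathcal E_1}[\mathrm{Reg}]\ge T\theta/(64(d+1))$.

*Proof.* A season in which at least half the cells become spent contributes at least $\rho^{-d}/8$ to $\sum U^2$. By (8), the expected number of such seasons is at most
$$40\,\theta^2\rho^dR/u=\tfrac{40}{1024}\,\rho^{2+d}R/u\le S/4.$$
So at most $S/2$ seasons end in expectation. With probability at least $\frac12$, fewer than $S$ end. Each round therefore lies in a season with probability at least $\frac12$, and in such a round at least half the cells are fresh.

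Condition on the past transcript, $X_t$ and $\pi_t$, with $X_t$ in a fresh cell. Each value of that cell's sign has probability at least $\frac14$. By (7), the expected regret is at least $\theta\varphi(X_t)/16$, whichever arm is played. Average over $X_t$ and sum over $t$. ∎

**Lemma 14 (Shifts).** Suppose that in every season of $\mathcal E_1$, for every cell $B$ and $x\in B$, arm $\omega_B$ fails $(\star)$ for all bins containing $x$ and all subintervals of the season. Then $\tilde L\le S$. The hypothesis holds if $\omega_B$ is optimal on $B$ throughout each season.

*Proof.* The seasons and the final period form at most $S+1$ intervals. In the final period, arm $-1$ is optimal everywhere. By Definition 2, no two of $\tau_0,\dots,\tau_{\tilde L}$ lie in the same interval.

For the last claim, let an arm be optimal at $x$. Since $\Delta_t$ is $\frac12$-Lipschitz, its gap is at most $r(D)/2$ throughout any bin $D\ni x$. So it fails $(\star)$ in $D$. ∎

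### E.2 Proof of Theorem 1

Let $c_1>0$ be a small constant depending only on $d$. Take $u'=u=c_1\gamma$, so that $\mathcal E_0$ is stationary. Let $\rho$ be the largest dyadic side at most $(\lambda u)^{\frac1{2+d}}$. By (1),
$$\rho\ge\tfrac12c_1^{\frac1{2+d}}g\ge\tfrac12c_1^{\frac1{2+d}}\gamma\ge128u$$
for small $c_1$. Hence $u\le\theta/4$ and $\theta\ge cg$. It remains to choose $\theta'$ and the extra rule so that Lemmas 13 and 14 apply.

**• Case $\varepsilon\ge\lambda$: reversals stay insignificant.** Take $\theta'=0$. Let $s$ be the dyadic side with $u\le s<2u$, and put $n_0=\lceil u^{-2}\rceil<2u^{-2}$. The extra rule ends a season as soon as some bin of side $s$ has received $n_0$ visits in that season.

Fix a cell $B$ and $x\in B$. The gap of arm $\omega_B$ at $x$ is zero while $B$ is fresh, and at most $u$ afterwards. Over $n\ge1$ visits to a bin $D\ni x$ within the season, its regret is therefore at most $un+r(D)n/2$. If $r(D)\ge2u$, this is at most $r(D)n$. If $r(D)<2u$, then $D$ lies in a bin of side $s$, so $n\le n_0$ and $un<\sqrt{2n}$. In both cases $(\star)$ fails, so Lemma 14 applies.

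Put $\ell_0=n_0/(2es^d)$. The probability that the extra rule fires within the first $\lfloor\ell_0\rfloor$ rounds of a given season is at most
$$s^{-d}\binom{\lfloor\ell_0\rfloor}{n_0}s^{dn_0}\le s^{-d}\,2^{-n_0}\le u^{-d}\,2^{-1/u^2}\le\tfrac18,$$
because $u\le c_1$ is small. There are at most $S$ seasons, so these account for at most $S/8$ endings in expectation. The number of seasons longer than $\ell_0$ is at most
$$T/\ell_0\le2^{1+d}e\,Tu^{2+d}=2^{1+d}e\,c_1^{2+d}S\le S/8.$$
Thus Lemma 13 applies.

**• Case $\lambda>\varepsilon$: reversals are postponed.** Take $\theta'=4u$. The extra rule ends a season as soon as some $|Z_B|$ exceeds $\frac34$.

On a spent cell, the coefficient $-u+4u(\omega_B-Z_B)$ is nonnegative if $\omega_B=+1$, and negative if $\omega_B=-1$. Together with (7), this shows that $\omega_B$ is optimal on $B$ throughout the season. So Lemma 14 applies.

When a cell becomes spent, $|Z_B|\le\frac58$. A cell that triggers the extra rule therefore has $|U'|\ge\frac18$. By (8), the expected number of seasons ended by this rule is at most
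$$64\cdot5\cdot16\,uR=5120\,c_1S\le S/4.$$
Thus Lemma 13 applies.

In both cases $\mathcal E_1\in\mathrm{Sig}(S)$ and $\mathbb E_{\mathcal E_1}[\mathrm{Reg}]\ge cTg$. The transcript laws agree by Lemma 12. ∎

### E.3 Proof of Theorem 2

Let $\rho$ be the largest dyadic side at most $(\lambda/128)^{\frac1{1+d}}$. Take $u=\theta/4=\rho/128$ and $u'=\theta'=0$, with no extra rule. Then $\rho^{2+d}\le\lambda u$.

In $\mathcal E_0$, arm $-1$ is always optimal everywhere, so $\mathcal E_0\in\mathrm{Sig}(0)$. In $\mathcal E_1$, the arms tie on spent cells. By (7), playing $\omega_B$ on each cell $B$ is optimal throughout a season, and arm $-1$ is optimal in the final period. This optimal map changes at most $S$ times, and Lemma 14 gives $\mathcal E_1\in\mathrm{Sig}(S)$. Finally, Lemma 13 gives $\mathbb E_{\mathcal E_1}[\mathrm{Reg}]\ge cT\rho\ge cT(S/R)^{\frac1{1+d}}$. ∎
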